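# Superreflexivity and the Limits of Deterministic Inverse Free Algorithms for Solving Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid Newton-like algorithms replace the inverse of the derivative by a finite sum of operators. In return, the derivative must stay close to one fixed invertible operator. We determine when this restriction can be removed. The algorithms considered are deterministic, work in real Banach spaces, and learn about an equation only by evaluating it and by applying its derivative and the adjoint of the derivative. We prove that a space is superreflexive if and only if, in each of its closed subspaces, the residual of $Lx=b$ can be halved in a number of steps bounded in terms of $\max\{\|L\|,\|L^{-1}\|\}$. For Banach lattices, no passage to subspaces is needed. Next, the equations with $\|I-L\|\le\gamma$ and $\|L^{-1}\|\le\beta$ can be solved at bounded cost in every Banach space if and only if $\beta(\gamma-1)<1$. When $\beta(\gamma-1)>1$, this fails already in $C[0,1]$. In the maximum norm on $\mathbb R^d$, the cost has exact order $\log d$ for any fixed bound $\kappa\ge6$ on $\|L\|$ and $\|L^{-1}\|$. In the positive cases, nonlinear equations satisfying Newton–Mysovskikh conditions are solved R-quadratically without inverting the derivative.

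**Keywords:** inverse free algorithm; hybrid Newton-like algorithm; superreflexive Banach space; lower bound; convergence region

**MSC:** 65J15; 65J10; 65Y20; 46B07

## 1. Introduction

Consider real Banach spaces $T_1,T_2$, an open convex set $\Omega\subset T_1$, and a Fréchet differentiable operator $G:\Omega\to T_2$. We seek a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Newton's algorithm $x_{n+1}=x_n-G'(x_n)^{-1}G(x_n)$ needs the inverse of a new operator at every iterate. Argyros, George, Regmi and Argyros [1] invert only one fixed operator $\Delta$. For $\Gamma(x)=I-\Delta^{-1}G'(x)$, their hybrid algorithm reads

$$x_{n+1}=x_n-\bigl(I+\Gamma(x_n)+\dots+\Gamma(x_n)^k\bigr)\Delta^{-1}G(x_n). \tag{2}$$

Their analysis assumes $\|\Gamma(x)\|\le\gamma<\frac12$. The algorithms of Ulm [2] and Moser [3] likewise start from a good approximate inverse. Newton's algorithm needs no such information. We ask whether the difference lies in these particular algorithms or in the absence of inversion itself.

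Replacing $G$ by $\Delta^{-1}G$, we may take $T_1=T_2=T$ and $\Delta=I$. A *step* is either an evaluation of $G(x)$, or an evaluation of the pair $G'(x)v$, $G'(x)^*w$, where $v\in T$ and $w\in T^*$. An *inverse free algorithm* chooses these arguments and its output by arbitrary deterministic rules from the previous answers. It knows $T$ and its norm, and all other computation is free. This covers (2), Krylov algorithms, and algorithms built on duality maps. It also covers those of Ulm and Moser started from $\Delta^{-1}$, whose $n$-th iterate requires a number of steps depending only on $n$.

For $G(x)=Lx-b$ with $b$ known, a step reveals at most one pair $(Lv,L^*w)$.

**Definition 1.** For $\kappa\ge1$ and $0<\varepsilon<1$, let $N_T(\kappa,\varepsilon)$ be the least number of steps with which some inverse free algorithm finds $z$ satisfying $\|b-Lz\|\le\varepsilon\|b\|$, for all $b\in T$ and all $L$ with $\|L\|,\|L^{-1}\|\le\kappa$. Its value is $\infty$ if no number suffices. The space $T$ is *tractable* if $N_T(\kappa,\frac12)<\infty$ for every $\kappa$.

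Hilbert spaces are tractable, and their optimal cost is known [4,5]. Recent work extends the Euclidean lower bounds to randomized algorithms [6,7] and treats algorithms without adjoints [6,8]. In uniformly smooth spaces, descent along duality maps is well established [9]. For matrix games and regression in the maximum norm, first-order algorithms carry a logarithm of the dimension [10], while the lower bounds in [11,12] concern the accuracy. Geometry is known to govern the minimization of general convex functions [4,13]. We know of no earlier result showing that it obstructs the solution of a single well-conditioned linear equation when the adjoint is available.

We prove the following.

- A space is superreflexive if and only if all its closed subspaces are tractable (Theorem 3). A Banach lattice is superreflexive if and only if it is itself tractable (Corollary 1).
- The equations with $\|I-L\|\le\gamma$ and $\|L^{-1}\|\le\beta$ are solvable at bounded cost in every Banach space exactly when $\beta(\gamma-1)<1$ (Theorem 4).
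- For fixed $\kappa\ge6$ and $\varepsilon$, the number $N_{\ell_\infty^d}(\kappa,\varepsilon)$ has exact order $\log d$ (Theorem 5).

The positive halves of these statements use familiar ideas. The lower bounds are the contribution of this paper. They hold already for affine equations, which Newton's algorithm solves in one iteration.

Section 2 gives the convergence results, and Section 3 a general device for lower bounds. Sections 4–6 prove the three statements above. Examples and concluding remarks follow in Sections 7 and 8.

## 2. Semi-Local Analysis

We write $U[x,\varrho]$ for a closed ball and $u\otimes f$ for the operator $x\mapsto f(x)u$. A space $E$ is *finitely representable* in $X$ if each finite-dimensional subspace of $E$ is $(1+\delta)$-isomorphic to a subspace of $X$ for every $\delta>0$. The space $X$ is *superreflexive* if every such $E$ is reflexive. By Enflo's theorem [14], this holds if and only if $X$ has an equivalent uniformly smooth norm.

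**Lemma 1.**

(i) $N_T(\kappa,\varepsilon^j)\le j\,(N_T(\kappa,\varepsilon)+1)$ for $j=1,2,\dots$

(ii) *Let $J:Z\to T$ and $Q:T\to Z$ be linear, with $QJ=I$ and $\|J\|\|Q\|\le\lambda<1/\varepsilon$. Then* $N_Z(\kappa,\lambda\varepsilon)\le N_T(1+\lambda(\kappa+1),\varepsilon)$.

**Proof.** For (i), compute the residual and restart the algorithm on it.

For (ii), put $\tilde L=I+J(L-I)Q$. Its inverse is $I+J(L^{-1}-I)Q$, and a step with $\tilde L$ is simulated by a step with $L$. Solve $\tilde Lz=Jb$ approximately and return $Qz$. The claim follows from $b-LQz=Q(Jb-\tilde Lz)$. ∎

The next result is the usual descent argument; compare [9]. The modulus of smoothness of a norm $|\cdot|$ is

$$\rho(\tau)=\sup\left\{\tfrac12(|x+\tau u|+|x-\tau u|)-1:\ |x|=1,\ |u|\le1\right\}.$$

Uniform smoothness means that $\rho(\tau)=o(\tau)$.

**Proposition 1.** *Let $|\cdot|$ be a uniformly smooth norm on $X$ with $\|x\|\le|x|\le\mu\|x\|$. Put $a=1/(2\mu^2\kappa^2)$, and choose $\tau\in(0,1]$ with $\rho(\tau)\le\tau a/4$. Then every closed subspace $T$ of $X$ satisfies*

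$$N_T(\kappa,\varepsilon)\le2\left\lceil\frac2{\tau a}\ln\frac\mu\varepsilon\right\rceil. \tag{3}$$

**Proof.** In the new norm, $L$ and $L^{-1}$ are bounded by $\mu\kappa$. Start from $z=0$. Given the residual $r=b-Lz\ne0$, put $\hat r=r/|r|$ and choose $w\in T^*$ with $|w|=w(\hat r)=1$.

Compute $L^*w$, whose norm is at least $1/(\mu\kappa)$. Choose $v$ with $|v|\le1$ and $w(Lv)\ge1/(2\mu\kappa)$, and compute $u=Lv/(\mu\kappa)$. Then $|u|\le1$ and $w(u)\ge a$. Hence

$$|\hat r-\tau u|\le2+2\rho(\tau)-w(\hat r+\tau u)\le1-\tau a/2.$$

Thus, adding $\tau|r|v/(\mu\kappa)$ to $z$ multiplies $|r|$ by at most $1-\tau a/2$. This takes two steps, and (3) follows. ∎

For $L_p$ with $p\ge2$, we have $\rho(\tau)\le p\tau^2/2$. So $\tau=a/(2p)$ is admissible, and $2/(\tau a)=16p\mu^4\kappa^4$.

Let $\mathcal L(\beta,\gamma)$ be the class of operators with $\|I-L\|\le\gamma$ and $\|L^{-1}\|\le\beta$. The next proof shifts a pole, as in Runge's theorem and in homotopic residual correction [15].

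**Proposition 2.** *If $\beta(\gamma-1)<1$, there is a real polynomial $p$, depending only on $\beta$ and $\gamma$, such that $\|I-Lp(L)\|\le\frac14$ for every $L\in\mathcal L(\beta,\gamma)$ on every Banach space.*

**Proof.** Choose $s$ with $\max\{0,\gamma-1\}<s<1/\beta$. For $0\le\sigma\le s$, the Banach lemma gives

$$\|(L+\sigma I)^{-1}\|\le M:=\frac{\beta}{1-s\beta}.$$

Take an integer $\nu\ge5Ms$, and put $s_j=s(1-j/\nu)$. Choose $k$ with $(\gamma/(1+s))^{k+1}\le\frac14$, and define

$$B_0=\sum_{i=0}^k\frac{(I-L)^i}{(1+s)^{i+1}},\qquad B_{j+1}=B_j\bigl(2I-(L+s_{j+1}I)B_j\bigr).$$

The residual $\Gamma_j=I-(L+s_jI)B_j$ satisfies $\|\Gamma_0\|\le\frac14$. If $\|\Gamma_j\|\le\frac14$, then $\|B_j\|\le5M/4$. So $\Gamma_{j+1}=(\Gamma_j+(s/\nu)B_j)^2$ has norm at most $\frac14$. Take $p(L)=B_\nu$. ∎

Consequently, the hybrid sum $p(L)\sum_{j\le k}(I-Lp(L))^j$ leaves a residual operator of norm at most $4^{-k-1}$.

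We pass to equation (1) by an inexact Newton iteration [16]. Suppose:

**(C₁)** There are $x_0\in\Omega$, $\omega,\beta>0$ and $h\in(0,1)$ such that $r_0=\|G(x_0)\|$ satisfies $\omega\beta^2r_0/2\le h$. Fix $c\in(0,1]$ with $q:=(c+(1+c)^2)h<1$.

**(C₂)** The ball $U=U[x_0,2\beta r_0/(1-q)]$ lies in $\Omega$, and $G'$ is $\omega$-Lipschitz on $U$.

**(C₃)** Either $T$ is superreflexive and $\|G'(x)\|,\|G'(x)^{-1}\|\le\beta$ on $U$, or $G'(x)\in\mathcal L(\beta,\gamma)$ on $U$ with $\beta(\gamma-1)<1$.

**Theorem 1.** *Under (C₁)–(C₃), an inverse free algorithm generates a sequence in $U$ converging to a solution $x^*$ of (1), with*

$$\|G(x_n)\|\le r_0q^{2^n-1},\qquad\|x_n-x^*\|\le\frac{2\beta r_0}{1-q}\,q^{2^n-1}.$$

*The residual $\varepsilon r_0$ is reached in $O(\log(2/\varepsilon))$ steps. The implied constant depends only on $T,\beta,\gamma,c,h$.*

**Proof.** Put $\theta_n=chq^{2^n-1}$ and $\bar r_n=r_0q^{2^n-1}$. By Proposition 1 or 2, $O(\log(2/\theta_n))$ steps give $z_n$ with

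$$\|G(x_n)+G'(x_n)z_n\|\le\theta_n\|G(x_n)\|.$$

Set $x_{n+1}=x_n+z_n$. Assume $\|G(x_j)\|\le\bar r_j$ for $j\le n$. Then $\|z_j\|\le\beta(1+c)\bar r_j$, so $x_{n+1}\in U$. Moreover,

$$\|G(x_{n+1})\|\le\theta_n\bar r_n+\tfrac\omega2\beta^2(1+c)^2\bar r_n^2\le q^{2^n}\bar r_n=\bar r_{n+1}.$$

Summing the bounds on $\|z_j\|$ gives convergence and the error estimate. The first $n$ iterations cost $O(2^n)$ steps. ∎

## 3. Resisting Operators

We use the resisting oracle method of Nemirovski and Yudin [4]. Their rotations are unavailable in a general Banach space. We therefore allow changes of the operator that are only approximately consistent with earlier answers, and then correct them.

Suppose pairs $(v_t,w_t)\in T\times T^*$, $t=1,\dots,n$, are presented one at a time. Put $V_t=\operatorname{span}\{v_1,\dots,v_t\}$ and $W_t=\operatorname{span}\{w_1,\dots,w_t\}$, with $V_0=\{0\}$ and $W_0=\{0\}$.

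**Definition 2.** An *$(n,c,\eta)$-strategy* for $b\ne0$ is a rule producing operators $P_0,\dots,P_n$, where $P_t$ depends only on the first $t$ pairs, such that:

**(H₁)** $\|P_n\|,\|P_n^{-1}\|\le c$.

**(H₂)** $\|(P_t-P_{t-1})v\|\le\eta\|v\|$ on $V_{t-1}$, and $\|(P_t-P_{t-1})^*w\|\le\eta\|w\|$ on $W_{t-1}$.

**(H₃)** $\|b-P_nv\|\ge\|b\|-\eta\|v\|$ on $V_n$.

**Lemma 2.** *Given $n,c$ and $\delta>0$, there is $\eta>0$ with the following property. If $T$ has an $(n,c,\eta)$-strategy for $b$, then for every algorithm with $n-1$ steps there is an $L$ such that the output $z$ satisfies*

$$\|L\|,\|L^{-1}\|\le c+\delta,\qquad\|b-Lz\|\ge(1-\delta)\|b\|.$$

*If the strategy has $\eta=0$, the conclusion holds with $\delta=0$.*

**Proof.** Treat the output as the $n$-th query, so that $z\in V_n$.

At stage $t$, an Auerbach basis gives a projection $\Pi$ onto $V_{t-1}$ with $\|\Pi\|\le n$. The space $W_{t-1}$ is the dual of a finite-dimensional quotient of $T$. Lift an Auerbach basis of this quotient to vectors of norm at most $2$. This gives an operator $Q$ with $\|Q\|\le2n$ whose adjoint projects onto $W_{t-1}$.

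Put $L_0=P_0$, $D=P_t-P_{t-1}$ and

$$L_t=L_{t-1}+(I-Q)D(I-\Pi).$$

Answer the $t$-th query with $(L_tv_t,L_t^*w_t)$. The added term vanishes on $V_{t-1}$, and its adjoint vanishes on $W_{t-1}$. Hence $L=L_n$ agrees with all the answers. By (H₂),

$$\|D-(I-Q)D(I-\Pi)\|\le\|D\Pi\|+\|QD\|\,\|I-\Pi\|\le n\eta+2n(n+1)\eta\le5n^2\eta.$$

Therefore $\|L-P_n\|\le\sigma:=5n^3\eta$. For small $\eta$, this gives $\|L\|\le c+\sigma$ and $\|L^{-1}\|\le c/(1-c\sigma)$.

If $\|b-Lz\|\ge\|b\|$, we are done. Otherwise $\|z\|\le2\|L^{-1}\|\|b\|$, and (H₃) gives

$$\|b-Lz\|\ge\|b\|-(\eta+\sigma)\|z\|\ge\bigl(1-4\sigma\|L^{-1}\|\bigr)\|b\|.$$

It remains to take $\eta$ small enough. ∎

## 4. Necessity of Superreflexivity

We need one structural result. It is due to Brunel and Sucheston [17,18]. The form below is Lemma 2.2 and Theorem 2.3 of [19], where it is applied to metric embeddings.

**Theorem 2** ([17–19]). *For every nonreflexive space $X$, some Banach space $E$ finitely representable in $X$ has a basis $(e_s)$ with the following properties. The norm of a finite sum $\sum a_se_s$ is unchanged when zeros are inserted among the coefficients. It does not increase when two neighboring coefficients are replaced by their sum.*

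For a finitely supported function $f$ on $\{0,1,2,\dots\}$ with $f(0)=0$, put

$$|f|=\Bigl\|\sum_{s\ge1}(f(s)-f(s-1))e_s\Bigr\|\Big/\|e_1-e_2\|.$$

This norm has the following property.

**(M)** $|1_{\{1\}}|=1$, and $|f\circ\psi|\le|f|$ for every nondecreasing unbounded map $\psi$ of $\{0,1,2,\dots\}$ into itself with $\psi(0)=0$.

Indeed, the increments of $f\circ\psi$ are sums of the increments of $f$ over consecutive, possibly empty, intervals. Suitable choices of $\psi$ show that (M) implies $|f|\ge\max_s|f(s)|$, and that the indicator of a nonempty finite interval of positive integers has norm $1$.

Fix $n,m\ge1$. Let $Z_{n,m}$ consist of the tuples $x=(x_0,\dots,x_n)$ of *blocks* $x_i\in\mathbb R^m$. Write $\bar x_i$ for $x_i$ read backwards. Set $\|x\|=|\hat x|$, where $\hat x$ is the sequence

$$\hat x=(0,\ x_0,\bar x_0,\ 0,\ x_1,\bar x_1,\ 0,\ \dots,\ x_n,\bar x_n,\ 0,0,\dots).$$

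**Proposition 3.** *If the norm $|\cdot|$ satisfies (M), then for every $n$ there is $m$ with $N_{Z_{n,m}}(28,\frac34)\ge n$.*

**Proof.** By Lemma 2 with $\delta=\frac18$, it suffices to construct an $(n,27,\eta)$-strategy for any given $\eta>0$ and some $m$. Put $K=n+1$.

*Part 1: elementary operators.* Choose a set of blocks and a strictly increasing map $\pi$ from it into $\{0,\dots,n\}$. For each chosen block $j$, choose an interval $J_j\subset\{1,\dots,m\}$ and a monotone map $\psi_j:J_j\to\{1,\dots,m\}$, of either direction. Let $y_j=x_{\pi(j)}\circ\psi_j$ on $J_j$, and let all other entries of $y$ be zero. We call $x\mapsto y$ *elementary*.

An elementary operator has norm at most $2$. To see this, write $\hat y=y'+y''$, where $y'$ retains the copies $y_j$ and $y''$ retains the copies $\bar y_j$. The entries of $y_j$ on $J_j$ can be read from left to right in $x_{\pi(j)}$ if $\psi_j$ is nondecreasing, and in $\bar x_{\pi(j)}$ otherwise. The remaining entries of $y'$ can be read from the separating zeros of $\hat x$. Since $\pi$ is strictly increasing, $y'=\hat x\circ\psi$ with $\psi$ as in (M). The same argument applies to $y''$.

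*Part 2: the operators.* A *configuration* consists of positions

$$1=l_{i,1}<l_{i,2}<\dots<l_{i,K}<r_{i,K}<\dots<r_{i,2}<r_{i,1}=m$$

in each block $i$. The index $k$ is the *level* of $l_{i,k}$ and $r_{i,k}$. Put $l_{i,0}=0$, and let $r_{i,K+1}$ be another name for $l_{i,K}$.

Define maps $\alpha_i,\varphi_i:Z_{n,m}\to\mathbb R^K$ by

$$\alpha_i(x)_k=x_i(l_{i,k}),\qquad\varphi_i(x)_k=x_i(r_{i,k})-x_i(l_{i,k}).$$

For $a\in\mathbb R^K$, define vectors supported in block $i$ by

$$F_ia=\sum_ka_k1_{(r_{i,k+1},\,r_{i,k}]},\qquad S_ia=F_ia+\sum_ka_k1_{(l_{i,k-1},\,l_{i,k}]}. \tag{4}$$

Then $\alpha_iS_i=\varphi_iF_i=I$ and $\alpha_iF_i=\varphi_iS_i=0$. Compositions involving different blocks vanish. Set

$$P=I-\sum_{i=0}^nS_i\alpha_i-\sum_{i=0}^nF_i\varphi_i+\sum_{i=0}^{n-1}S_{i+1}\alpha_i+\sum_{i=1}^nF_{i-1}\varphi_i+S_0\varphi_0+F_n\alpha_n. \tag{5}$$

This operator is the identity on the common kernel of all $\alpha_i$ and $\varphi_i$. On the complementary subspace, it performs the cycle

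$$F_na\mapsto\dots\mapsto F_0a\mapsto S_0a\mapsto\dots\mapsto S_na\mapsto F_na.$$

Hence $P^{-1}$ is obtained from (5) by replacing its last four terms with

$$\sum_{i=0}^{n-1}S_i\alpha_{i+1}+\sum_{i=1}^nF_i\varphi_{i-1}+F_0\alpha_0+S_n\varphi_n.$$

Split each $S_i$ into its two parts in (4), and each $\varphi_i$ into its two evaluations. Then $P-I$ is a signed sum of $2+2+2+2+4+1=13$ elementary operators, and so is $P^{-1}-I$. Thus $\|P\|,\|P^{-1}\|\le27$ for every configuration. This is (H₁).

Let $b$ equal $1$ throughout block $0$ and vanish elsewhere. Then $\|b\|=1$. From (5), $\alpha_0P=\varphi_0$. Evaluating $b-Pv$ at $l_{0,K}$ gives

$$\|b-Pv\|\ge1-|v_0(r_{0,K})-v_0(l_{0,K})|. \tag{6}$$

*Part 3: rank-one terms.* Let $h_{i,s}$ be the indicator of $\{1,\dots,s\}$ in block $i$, and let $\epsilon_{i,s}(x)=x_i(s)$. Put $h_{i,0}=0$ and $\epsilon_{i,0}=0$. With $a_0=0$, summation by parts gives

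$$S_ia=\sum_k(a_k-a_{k-1})\,1_{(l_{i,k-1},\,r_{i,k}]}.$$

Use this formula for $S_i$, and (4) for $F_i$. Then $P-I-F_n\alpha_n$ becomes a signed sum of at most $6K^2$ terms

$$(h_{j,p}-h_{j,p'})\otimes(\epsilon_{i,s}-\epsilon_{i,s'}). \tag{7}$$

Here $S_0\varphi_0$ contributes at most two terms for each $k$. In every term, $|i-j|\le1$, and $p,p',s,s'$ are positions whose levels differ by at most one. Both factors in (7) have norm at most $2$.

*Part 4: the strategy.* Put $\zeta=\eta/(24K^2)$. Let $V\subset Z_{n,m}$ and $W\subset Z_{n,m}^*$ have dimension at most $n$. The restrictions of $\epsilon_{i,s}$ to $V$, and of $h_{i,s}$ to $W$, lie in balls of radius $2$ in spaces of dimension at most $n$. So there is a number $q=q(n,\zeta)$, independent of $m$, such that the indices of a block split into at most $q$ classes. Within each class,

$$|(\epsilon_{i,s}-\epsilon_{i,s'})(v)|\le\zeta\|v\|,\qquad|w(h_{i,s}-h_{i,s'})|\le\zeta\|w\|\qquad(v\in V,\ w\in W). \tag{8}$$

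Call a position of level $k$ in block $i$ *$t$-active* if $k>t$ and $i\le n-t$. Begin with any configuration and with $C_{i,0}=\{1,\dots,m\}$.

At stage $t$, do the following in each block $i\le n-t$. Remove the least and greatest elements of $C_{i,t-1}$, which are $l_{i,t}$ and $r_{i,t}$. Split the remainder into classes for $V_t,W_t$, and let $C_{i,t}$ be a largest class. Move all $t$-active positions of the block into $C_{i,t}$, in the required order, with level $t+1$ at its two extremes.

No other position moves. Let $P_t$ be the operator (5) of the resulting configuration. We have $\#C_{i,t}\ge(\#C_{i,t-1}-2)/q$. Hence, for large $m$, all these sets have at least $2K$ elements, and the construction is possible.

Block $n$ never moves, so $F_n\alpha_n$ is constant. A term (7) changes at stage $t$ only if one of its positions is $t$-active. By Part 3, all four of its positions are then $(t-1)$-active. Both before and after the move, they lie in the sets $C_{\cdot,t-1}$ of their blocks.

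By (8), each version of the term has norm at most $2\zeta$ on $V_{t-1}$, and its adjoint has norm at most $2\zeta$ on $W_{t-1}$. Summing over both versions of all terms gives (H₂), since $2\cdot6K^2\cdot2\zeta=\eta$.

Finally, $l_{0,K}$ and $r_{0,K}$ lie in $C_{0,n}$ at stage $n$. So (6) and (8) give (H₃). ∎

**Theorem 3.** *For a real Banach space $X$, the following are equivalent:*

(a) *$X$ is superreflexive.*

(b) *Every closed subspace of $X$ is tractable.*

(c) *For each $\kappa$, the numbers $N_Z(\kappa,\frac12)$ are bounded over the finite-dimensional subspaces $Z$ of $X$.*

*If $X$ is not superreflexive, it has a separable closed subspace $Y$ with $N_Y(233,\varepsilon)=\infty$ for every $\varepsilon<1$.*

**Proof.** Proposition 1 shows that (a) implies (b) and (c).

Suppose $X$ is not superreflexive. Finite representability is transitive, so Theorem 2 provides a space $E$ finitely representable in $X$. The associated spaces $Z_{n,m}$ embed isometrically in $E$. By Proposition 3, for every $n$ the space $X$ contains a subspace $Y_n$ that is $2$-isomorphic to a space $Z_n$ with $N_{Z_n}(28,\frac34)\ge n$. Lemma 1(ii) gives $N_{Y_n}(59,\frac38)\ge n$. By Lemma 1(i), (c) fails.

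We now select the $Y_n$ successively, as in Mazur's construction of basic sequences. Given $Y_1,\dots,Y_n$, choose a finite set $\Phi_n\supset\Phi_{n-1}$ in the unit ball of $X^*$ such that

$$\max_{f\in\Phi_n}|f(y)|\ge\tfrac12\|y\|\qquad(y\in Y_1+\dots+Y_n).$$

The common kernel of $\Phi_n$ has finite codimension, so it is not superreflexive. Choose $Y_{n+1}$ inside it.

For a finite sum $y=\sum y_j$ with $y_j\in Y_j$, we then have $\|\sum_{j\le n}y_j\|\le2\|y\|$. Hence each $Y_n$ is the range of a projection of norm at most $4$ on the closed span $Y$ of all the $Y_j$. Lemma 1(ii), with $\lambda=8$, gives $N_Y(233,\frac3{32})\ge n$ for every $n$. By Lemma 1(i), $N_Y(233,\varepsilon)=\infty$ for every $\varepsilon<1$. Thus (b) fails. ∎

**Corollary 1.** *A real Banach lattice is tractable if and only if it is superreflexive.*

**Proof.** Only necessity remains. The norms $\max_s|f(s)|$ and $\frac12\sum_s|f(s)-f(s-1)|$ satisfy (M). The corresponding spaces $Z_{n,m}$ are isometric to $\ell_\infty^d$ and $\ell_1^d$, with $d=(n+1)m$. So $N(28,\frac34)$ is unbounded on both families.

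Let $X$ be a lattice that is not superreflexive. By Theorems 1.f.1, 1.f.7 and 1.f.12 of [20], either $X$ contains disjoint vectors $(1+\delta)$-equivalent to the unit basis of $\ell_\infty^d$ for all $d$ and $\delta>0$, or the same holds with $\ell_1^d$. In the first case, the Hahn–Banach theorem gives maps $J,Q$ as in Lemma 1(ii) with $\lambda=2$.

In the second case, take disjoint $x_1,\dots,x_d$ with $\|x_i\|\le1$ and $\|\sum x_i\|\ge d-\frac12$. Let $f$ be a positive functional of norm one that norms $\sum|x_i|$. Then $f(|x_i|)\ge\frac12$ for each $i$. By Kakutani's representation theorem, the seminorm $f(|x|)$ defines a contractive lattice homomorphism from $X$ into an $L_1$ space. The images of the $x_i$ are disjoint and have norm at least $\frac12$. Integrating against their signs and normalizing gives $Q:X\to\ell_1^d$ with $Qx_i=e_i$ and $\|Q\|\le2$. Put $Je_i=x_i$.

In both cases $N_X(59,\frac38)=\infty$. By Lemma 1(i), $X$ is not tractable. ∎

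## 5. The Convergence Region of Hybrid Algorithms

We return to the parameter $\gamma$ in (2). The next theorem describes how far the condition on it can be relaxed in a result valid for all Banach spaces.

**Theorem 4.** *Let $\beta,\gamma>0$.*

(i) *If $\beta(\gamma-1)<1$, then in every Banach space the relative residual $\varepsilon$ is attained on $\mathcal L(\beta,\gamma)$ in $O(\log(2/\varepsilon))$ steps, without adjoints. The constant depends only on $\beta$ and $\gamma$.*

(ii) *If $\beta(\gamma-1)>1$ and $T=C[0,1]$, then for every $\delta>0$ and every algorithm with a fixed number of steps, there are $L\in\mathcal L(\beta,\gamma)$ and $b\ne0$ for which the output satisfies $\|b-Lz\|\ge(1-\delta)\|b\|$.*

(iii) *If $\beta(\gamma-1)=1$, the conclusion of (ii) holds with $\delta=0$ in $T=\ell_\infty(\Lambda)$, where the cardinality of $\Lambda$ is the successor of the continuum.*

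**Proof.** Assertion (i) follows from Proposition 2.

For (ii), we construct an $(n,1,\eta)$-strategy for any $n$ and $\eta>0$. Choose an integer $q>2$ with $2n/(q-2)\le\eta$, and put $b(s)=\cos(2\pi q^ns)$. The operators are the isometries $P_tx=x\circ\chi_t$, where $\chi_t$ is an increasing homeomorphism of $[0,1]$. We also maintain closed intervals $R_t$ and $C_t=\chi_t(R_t)$. Start with the identity and $R_0=C_0=[0,1]$.

At stage $t$, let $\sigma$ be the sum of the variation measures of an Auerbach basis of $W_t$. Its mass is at most $n$, and $|w|\le\|w\|\sigma$ for $w\in W_t$. Divide $R_{t-1}$ into $q$ equal intervals. Among the $q-2$ inner ones, choose $R_t$ with the smallest $\sigma$-mass in its interior. Then

$$2|w|(\operatorname{int}R_t)\le\eta\|w\|\qquad(w\in W_t). \tag{9}$$

The unit ball of $V_t$ is equicontinuous. Choose a nondegenerate interval $C_t\subset\operatorname{int}C_{t-1}$ so short that

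$$\operatorname{osc}_{C_t}v\le\eta\|v\|\qquad(v\in V_t). \tag{10}$$

Let $\chi_t$ agree with $\chi_{t-1}$ outside $\operatorname{int}R_{t-1}$ and map $R_t$ onto $C_t$.

Both $\chi_t$ and $\chi_{t-1}$ map $R_{t-1}$ onto $C_{t-1}$. Hence (9) and (10) at stage $t-1$ give (H₂). On $R_n$, the function $b$ takes both values $\pm1$, whereas $P_nv$ oscillates by at most $\eta\|v\|$ for $v\in V_n$. This gives (H₃).

We may decrease $\delta$ so that $(1+\delta)^2\le\beta(\gamma-1)$. Put $\lambda=(1+\delta)/\beta$. If $\|L_0\|,\|L_0^{-1}\|\le1+\delta$, then $\lambda L_0\in\mathcal L(\beta,\gamma)$. An algorithm for $\lambda L_0$ is, after scaling, an algorithm for $L_0$ with the same residual. Lemma 2 now proves (ii).

For (iii), let $\mathfrak m=\#\Lambda$. Take $b$ with values $\pm1$, each attained $\mathfrak m$ times. Call a subset *balanced* if $b$ takes each value $\mathfrak m$ times on it. Repeat the construction with bijections $\chi_t$ of $\Lambda$, starting from $R_0=C_0=\Lambda$.

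Split $R_{t-1}$ into uncountably many balanced sets. The finitely additive measure $|w_t|$ is positive on at most countably many of them, so we can choose $R_t$ with $|w_t|(R_t)=0$. Since $\mathfrak m$ is regular and exceeds the continuum, $v_t$ is constant on some $C_t\subset C_{t-1}$ with $\#C_t=\#(C_{t-1}\setminus C_t)=\mathfrak m$. Let $\chi_t$ agree with $\chi_{t-1}$ outside $R_{t-1}$ and map $R_t$ onto $C_t$.

This is an $(n,1,0)$-strategy. Lemma 2 and scaling by $\lambda=1/\beta$ finish the proof. ∎

**Remark 1.**

(1) The condition $\beta(\gamma-1)<1$ holds automatically when $\gamma\le1$, and it permits $\gamma>1$.

(2) In superreflexive spaces there is no threshold, by Proposition 1. In $C[0,1]$, the proof of (ii) defeats every algorithm with operators whose condition number is arbitrarily close to $1$.

## 6. Dependence on the Dimension

**Theorem 5.** *There is an absolute constant $C$ such that, for all $d\ge1$, $\kappa\ge6$ and $0<\varepsilon<1$,*

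$$\lfloor\log_{12}d\rfloor\le N_{\ell_\infty^d}(\kappa,\varepsilon)\le C\kappa^4(2+\ln d)\ln(3/\varepsilon).$$

**Proof.** For the upper bound, apply Proposition 1 to the $\ell_p$ norm with $p=2+\ln d$ and $\mu=e$.

For the lower bound, let $d\ge12^n$ with $n\ge1$. We construct an $(n,6,0)$-strategy. Choose a set $R_0$ of $3^n$ coordinates. For each $i\in R_0$ and $1\le t\le n$, reserve a further group $B_{i,t}$ of $2n+1$ coordinates, all groups being disjoint. This is possible because $3^n(2n^2+n+1)\le12^n$.

Put $b=1_{R_0}$, $u_{i,0}=e_i$, $\phi_{i,0}(x)=x(i)$ and $U_0=S_0=I$. The operators will be $P_t=U_tS_t$.

*Construction of $U_t$.* Put $y=U_{t-1}^*w_t\in\ell_1^d$. Let $R_t$ be the third of $R_{t-1}$ on which $|y|$ is smallest. Define

$$z_t=\operatorname{sign}(y)\,1_{R_{t-1}\setminus R_t},\qquad f_t=\frac{y\,1_{R_t}}{y(z_t)},\qquad U_t=U_{t-1}(I-z_t\otimes f_t),$$

with $f_t=0$ if $y(z_t)=0$. Then $\|f_t\|_1\le\frac12$, and $U_t^*w_t=y-y(z_t)f_t$ vanishes on $R_t$. All later vectors $z_s$ are supported in $R_t$. Therefore

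$$U_s^*w_t=U_t^*w_t\qquad(s\ge t). \tag{11}$$

Moreover, $U_s^*w$ agrees with $w$ outside $R_0$.

Since $f_t(z_s)=0$ for $s\le t$, we have $U_t^{-1}=I+\sum_{s\le t}z_s\otimes f_s$. The $z_s$ have disjoint supports, so this sum has norm at most $\frac12$. Thus $\|U_t^{-1}\|\le\frac32$ and $\|U_t\|\le2$.

*Construction of $S_t$.* We use the lemma of Krein, Krasnoselskii and Milman ([21], Lemma IV.2.3). It states that if $M,V$ are finite-dimensional subspaces of a normed space and $\dim M>\dim V$, then some $u\in M$ satisfies $\|u\|=\operatorname{dist}(u,V)=1$.

For $i\in R_t$, apply it in $\ell_\infty(B_{i,t})$. Take for $M$ the vectors annihilated by $W_{t-1}$, so that $\dim M>n$. Take for $V$ the restrictions of the vectors in $V_t$. Together with the Hahn–Banach theorem, this gives a vector $u_{i,t}$ and a functional $\phi_{i,t}$, both of norm one and supported in $B_{i,t}$, such that

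$$\phi_{i,t}(u_{i,t})=1,\qquad\phi_{i,t}|_{V_t}=0,\qquad w(u_{i,t})=0\quad(w\in W_{t-1}).$$

Set

$$S_t=S_{t-1}+\sum_{i\in R_t}(e_i-u_{i,t})\otimes(\phi_{i,t}-\phi_{i,t-1}). \tag{12}$$

For $i\in R_0$, let $\tau\le t$ be the last stage with $i\in R_\tau$. Then $(S_tx)(i)=\phi_{i,\tau}(x)$. On $B_{i,s}$, $1\le s\le\tau$, we have

$$S_tx=x+(\phi_{i,s-1}(x)-\phi_{i,s}(x))\,u_{i,s}.$$

All other coordinates are unchanged. So $S_t$ permutes $u_{i,0},\dots,u_{i,\tau}$ cyclically and fixes the common kernel of the functionals $\phi_{i,s}$. Its inverse performs the reverse cycles. Both operators have norm at most $3$, and (H₁) holds with $c=6$.

*Consistency.* Let $v\in V_{t-1}$. By (12), $S_tv=S_{t-1}v$. This vector vanishes on $R_t$, so $f_t$ annihilates it. Hence $P_tv=P_{t-1}v$.

Let $s<t$. By (11), $U_t^*w_s=U_{t-1}^*w_s$. This functional annihilates $e_i$ and $u_{i,t}$ for every $i\in R_t$. By (12), $P_t^*w_s=P_{t-1}^*w_s$. Thus (H₂) holds with $\eta=0$.

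Finally, let $i$ be the single element of $R_n$. The operator $U_n$ does not alter this coordinate. For $v\in V_n$, we obtain $(P_nv)(i)=\phi_{i,n}(v)=0$, whereas $b(i)=1=\|b\|$. This is (H₃) with $\eta=0$, and Lemma 2 completes the proof. ∎

## 7. Examples

**Example 1.** Consider Fredholm equations of the second kind with continuous kernels,

$$x(s)-\int_0^1k(s,t)x(t)\,dt=b(s),\qquad x\in C[0,1].$$

Choose continuous functions $0\le g_j\le1$, $j=1,\dots,d$, with disjoint supports. Choose continuous probability densities $k_j$ supported where $g_j=1$. The maps $Ja=\sum a_jg_j$ and $Qx=(\int k_jx)_j$ satisfy Lemma 1(ii) with $\lambda=1$. The operators $\tilde L$ in its proof have the displayed form.

Letting $d\to\infty$ in Theorem 5 shows that no fixed number of steps reduces the residual by a fixed factor on this class. This remains so when the operator and its inverse are required to have norm at most $8$.

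**Example 2.** Let $T=L_p[0,1]$ with $2\le p<\infty$, and put $d=\lfloor e^p\rfloor$. The space $\ell_p^d$ is $1$-complemented in $T$ and $3$-isomorphic to $\ell_\infty^d$. By Lemma 1(ii) and Theorem 5,

$$N_T(22,\tfrac14)\ge\lfloor\log_{12}d\rfloor.$$

Together with Proposition 1, this shows that $N_{L_p}(\kappa,\frac14)$ has exact order $p$ as $p\to\infty$, for each fixed $\kappa\ge22$.

## 8. Concluding Remarks

For deterministic algorithms, the need for a good fixed operator $\Delta$ depends on the geometry of the space. In superreflexive spaces, adjoints can replace inversion at a cost independent of the dimension. Every other space has a closed subspace in which they cannot. Among conditions on $\beta$ and $\gamma$ that are valid in all Banach spaces, $\beta(\gamma-1)<1$ is the weakest possible, and sums of the hybrid type already attain it.

We have not optimized the constants or the dependence on $\kappa$, and we make no claim about the practical speed of the algorithms in Section 2. Three questions remain open here:

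1. Do the lower bounds hold for randomized algorithms?
2. Is there a tractable space that is not superreflexive? By Corollary 1, it could not be a lattice.
3. What happens in $C[0,1]$ when $\beta(\gamma-1)=1$?
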